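# Which vector fields are prox-linear steps?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The prox-linear step $\delta$ for $F(x)=h(f(x))$, with $h$ convex and $f$ smooth, depends on how $F$ is represented. We ask which maps $\delta$ occur. Near a point where it does not vanish, a vector field is the step of some problem with locally Lipschitz $f''$ if and only if its squared increments are bounded by the Bregman distance of a convex function. In one variable this means that it is of class $H^1$. If $\nabla F$ is Lipschitz and the proximal parameter $\sigma$ is large, redundant quadratic pieces, which leave $F$ unchanged, turn $\delta$ into any prescribed Lipschitz variable metric gradient step within explicit bounds on the metric. For quadratic pieces these bounds are exact as $\sigma\to\infty$. Redundant pieces also destroy the rate $O(1/N)$ on convex objectives. For concave Lagrangians of curvature at most $L\le\sigma$, the worst error after $N$ steps, over all dimensions and relative to the squared initial distance, is $N^{-\gamma+o(1)}$ with $\gamma=\sqrt{1-L^2/(\sigma+L)^2}$. For $L=\sigma$ the exponent is $\sqrt3/2$.

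*Keywords:* Composite optimization; Prox-linear method; Smoothing function; Redundant constraints; Worst-case rate

## 1. Introduction

We consider the problem

$$\text{Minimize}\quad F(x)=h(f(x)),\qquad x\in\mathbb R^n,\tag{1}$$

with $h:\mathbb R^m\to\mathbb R$ convex and $f:\mathbb R^n\to\mathbb R^m$ continuously differentiable. Write $M_x(d):=h(f(x)+f'(x)d)$. For $\sigma>0$, the *prox-linear step* $\delta(x)$ is the solution of

$$\text{Minimize}\quad M_x(d)+\tfrac12\sigma\|d\|^2,\qquad d\in\mathbb R^n.\tag{2}$$

The iteration $x_{k+1}=x_k+\delta(x_k)$ is the prox-linear method [5, 8]. Bannert [1] uses $\delta$ as the fallback step of a trust region algorithm and forms from it the smoothing functions

$$\hat\psi(x):=M_x(\delta(x))+\tfrac12\sigma\|\delta(x)\|^2,\qquad \psi(x):=\hat\psi(x)+\tfrac12\sigma\|\delta(x)\|^2 .$$

He shows that $\delta$ and $\psi$ are continuous and that $\psi\le F$. He favours $\psi$ because it equals $F$ when a smooth $F$ is given its *trivial representation* $h(p)=p$, $f=F$.

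However, the same $F$ can be written as $\max\{F,Q\}$ for any $Q\le F$. The piece $Q$ is redundant for (1), but not for (2), since its linearization may rise above that of $F$. This suggests our question: *which maps $\delta$ occur, and how much freedom remains when $F$ is fixed?*

Section 3 gives the local answer away from stationary points, for locally Lipschitz $f''$. There is one regularity condition, and the only pointwise restriction, up to its equality case, comes from $\psi\le F$. Section 4 prescribes $\delta$ on all of $\mathbb R^n$ when $\nabla F$ is Lipschitz and $\sigma$ is large. Section 5 determines what this freedom costs on convex objectives: the rate of convergence has an exponent below one, which we find exactly for concave Lagrangians of curvature at most $\sigma$.

The model for the question is Moreau's characterization of proximal maps as the nonexpansive gradients of convex functions [11], extended to nonconvex penalties in [6]. We know of no counterpart for (2). Davis and Drusvyatskiy [3] ask for the Lipschitz properties of $\delta$. In general parametric convex programs, solutions need not be locally Lipschitz (Robinson [13]; see [9] for a survey), but under a joint semiconvexity assumption they are differentiable almost everywhere (Ross and Witt Nyström [14]). The necessity half of our local theorem is a sensitivity estimate of this familiar kind. The contribution lies in the converse statements and in the rate.

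Three ideas from elsewhere guided the constructions. Inverse theorems for optimal policies in dynamic programming [2, 10] build a problem from its prescribed solution map. Interpolation inequalities [15] build a function from prescribed oracle data. Redundant constraints are known to bend the central path of a linear program [4].

All vector norms are Euclidean, matrix norms are spectral, and $\preceq$ is the semidefinite order. We often use the following fact, which is proved by scaling a reflection:

$$\text{for } a\ne0 \text{ and any } b \text{ there is a symmetric } E \text{ with } Ea=b,\quad \|E\|=\|b\|/\|a\|.\tag{3}$$

## 2. The smoothing function and redundant pieces

Call $\ell=\Lambda\circ f$ a *Lagrangian* of the representation $(h,f)$ if $\Lambda$ is an affine function that supports $h$ at some point. Then

$$F(x)=\max_\ell \ell(x),\qquad M_x(d)=\max_\ell\{\ell(x)+\nabla\ell(x)^Td\}.$$

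By the optimality condition for (2), $d=\delta(x)$ holds if and only if some Lagrangian satisfies

$$\ell(x)+\nabla\ell(x)^Td=M_x(d),\qquad \nabla\ell(x)=-\sigma d.\tag{4}$$

We say that such an $\ell$ *belongs to* $x$. The representation has *curvature in $[-L,L']$* if $\ell+\frac12L\|\cdot\|^2$ and $\frac12L'\|\cdot\|^2-\ell$ are convex for every Lagrangian $\ell$. For $L'=L$ this says that every $\nabla\ell$ is $L$-Lipschitz, and we speak of *curvature at most $L$*.

For any differentiable function $\ell$, put $\ell[z,d]:=\ell(z)+\nabla\ell(z)^Td+\frac12\sigma\|d\|^2$. If $\nabla\ell(x)=-\sigma a$, completing the square gives

$$\ell[z,d]=\ell[x,a]+\ell(z)-\ell(x)+(\nabla\ell(z)-\nabla\ell(x))^Td+\tfrac12\sigma\|d-a\|^2.\tag{5}$$

**Lemma 2.1.** *If $\ell$ belongs to $x$, then for all $z$*

$$\hat\psi(z)-\hat\psi(x)\ge \ell(z)-\ell(x)+(\nabla\ell(z)-\nabla\ell(x))^T\delta(z)+\tfrac12\sigma\|\delta(z)-\delta(x)\|^2 .$$

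**Proof.** Insert $\hat\psi(x)=\ell[x,\delta(x)]$ and $\hat\psi(z)\ge\ell[z,\delta(z)]$ in (5). □

Let $\mathcal Q$ be a nonempty family of quadratic polynomials $Q\le F$ with uniformly bounded Hessians. The *extension* of $(h,f)$ by the *redundant pieces* $\mathcal Q$ is

$$\tilde f(x):=(f(x),x,xx^T),\qquad \tilde h(p,y,Y):=\max\Big\{h(p),\ \sup_{Q\in\mathcal Q}\big[Q(y)+\tfrac12\operatorname{tr}\big(\nabla^2Q\,(Y-yy^T)\big)\big]\Big\}.$$

The square bracket is affine in $(y,Y)$ and at most $F(y)+C\|Y-yy^T\|$. Hence $\tilde h$ is finite and convex, $\tilde h\circ\tilde f=F$, and

$$\tilde M_x(d)=\max\Big\{M_x(d),\ \sup_{Q\in\mathcal Q}\,[Q(x)+\nabla Q(x)^Td]\Big\}.$$

Every Lagrangian of the extension is a convex combination of a Lagrangian of $(h,f)$ and a quadratic whose Hessian lies in the closed convex hull of $\{\nabla^2Q:Q\in\mathcal Q\}$. If $h$ is polyhedral and $\mathcal Q$ is finite, $\tilde h$ is polyhedral.

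The next lemma reverses Lemma 2.1. When two points $x,z$ and a field $u$ are given, we abbreviate $\xi:=z-x$ and $e:=u(z)-u(x)$.

**Lemma 2.2.** *Let $X\subseteq\mathbb R^n$, $u:X\to\mathbb R^n$ and $\Psi:X\to\mathbb R$. Let $P_x$, $x\in X$, be uniformly bounded symmetric matrices, and put*

$$g(x):=-(\sigma I+P_x)u(x),\qquad Q_x(z):=\Psi(x)+\tfrac12\sigma\|u(x)\|^2-\sigma u(x)^T\xi-\tfrac12\xi^TP_x\xi .$$

*Assume that for all $x,z\in X$*

(R1) $Q_x\le F$ *on* $\mathbb R^n$,

(R2) $M_x(u(x))+\frac12\sigma\|u(x)\|^2\le\Psi(x)$,

(R3) $\Psi(z)\ge\Psi(x)+g(x)^T\xi-\frac12\xi^TP_x\xi-\xi^TP_xe+\frac12\sigma\|e\|^2$.

*Then the extension by $\{Q_x:x\in X\}$ has $\delta=u$ and $\hat\psi=\Psi$ on $X$.*

**Proof.** We have $\nabla Q_x(x)=-\sigma u(x)$ and $Q_x[x,u(x)]=\Psi(x)$. By (5), the right-hand side of (R3) equals $Q_x[z,u(z)]$. Thus (R2) and (R3) give $\tilde M_z(u(z))+\frac12\sigma\|u(z)\|^2\le\Psi(z)$ for $z\in X$. On the other hand, for every $d$,

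$$\tilde M_z(d)+\tfrac12\sigma\|d\|^2\ge Q_z[z,d]=\Psi(z)+\tfrac12\sigma\|d-u(z)\|^2 .\qquad\square$$

## 3. Local characterization

We call $u$ *convexly controlled* near $x_0$ if, on some open ball $U$ around $x_0$, there are a convex function $\varphi$ and a bounded selection $\varphi'$ of its subgradients such that

$$\|u(z)-u(x)\|^2\le\varphi(z)-\varphi(x)-\varphi'(x)^T(z-x)\qquad\forall x,z\in U.\tag{6}$$

Every Lipschitz field qualifies, with $\varphi=C\|\cdot\|^2$. Exchanging $x$ and $z$ in (6) and adding gives

$$2\|u(z)-u(x)\|^2\le(\varphi'(z)-\varphi'(x))^T(z-x),\tag{7}$$

so $u$ is continuous.

**Theorem 3.1.** *Let $f''$ be locally Lipschitz, let $\sigma>0$ and $x_0\in\mathbb R^n$.*

(a) *The step $\delta$ of $(h,f)$, or of any extension of it, is convexly controlled near $x_0$ and satisfies $M_{x_0}(\delta(x_0))+\sigma\|\delta(x_0)\|^2\le F(x_0)$, where $M$ refers to $(h,f)$.*

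(b) *Conversely, let $F$ be bounded below by a quadratic polynomial. If $u$ is convexly controlled near $x_0$ and*

$$M_{x_0}(u(x_0))+\sigma\|u(x_0)\|^2<F(x_0),\tag{8}$$

*then some extension of $(h,f)$ has $\delta=u$ in a neighbourhood of $x_0$.*

**Proof.** (a) The inequality follows from $M\le\tilde M$ and from $\psi\le F$ [1, Lemma 2.1]. On a ball $U$ the step is bounded. Hence the Lagrangians belonging to points of $U$ have uniformly bounded and uniformly Lipschitz Hessians on $U$. Let $\ell$ belong to $x$, and put $g(x):=\nabla\ell(x)+\nabla^2\ell(x)\delta(x)$ and $e:=\delta(z)-\delta(x)$. Lemma 2.1 and Taylor's formula give constants $C,K$ with

$$\hat\psi(z)-\hat\psi(x)-g(x)^T\xi\ \ge\ \tfrac12\sigma\|e\|^2-C\|\xi\|\|e\|-C\|\xi\|^2\ \ge\ \tfrac14\sigma\|e\|^2-K\|\xi\|^2 .$$

This is (6) with $\varphi=(4/\sigma)(\hat\psi+K\|\cdot\|^2)$.

(b) Put $u_0:=u(x_0)$, which is nonzero by (8). Choose $\Psi_0$ and $\epsilon>0$ with

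$$M_{x_0}(u_0)+\tfrac12\sigma\|u_0\|^2<\Psi_0=F(x_0)-\tfrac12\sigma\|u_0\|^2-3\epsilon .$$

Since $F$ is continuous and has a quadratic minorant, there is $\nu_0\ge0$ such that

$$F(z)\ge F(x)-\epsilon-\tfrac12\nu_0\|\xi\|^2\qquad\forall x\in U,\ z\in\mathbb R^n .$$

Subtracting an affine function from $\varphi$, we may assume $\varphi(x_0)=0$ and $\varphi'(x_0)=0$. Define

$$\omega:=1+\frac{\sigma\sup_U\|\varphi'\|}{\|u_0\|},\qquad \nu:=\omega+\nu_0+\frac{2\sigma^2\|u_0\|^2}{\epsilon},\qquad K:=\frac{2\nu^2}{\sigma},$$

and

$$\begin{aligned}\Psi(x)&:=\Psi_0-(\sigma+\nu)u_0^T(x-x_0)+\sigma\varphi(x)+K\|x-x_0\|^2,\\ g(x)&:=-(\sigma+\nu)u_0+\sigma\varphi'(x)+2K(x-x_0).\end{aligned}$$

For $x$ near $x_0$, use (3) to choose $E_x$ with

$$E_xu(x)=(\sigma+\nu)(u_0-u(x))-\sigma\varphi'(x)-2K(x-x_0),\tag{9}$$

and put $P_x:=\nu I+E_x$. Then $g(x)=-(\sigma I+P_x)u(x)$. By continuity, there is a ball $X\subseteq U$ around $x_0$ on which (R2) holds and

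$$\|E_x\|\le\omega,\qquad \|u(x)\|\le2\|u_0\|,\qquad \Psi(x)+\tfrac12\sigma\|u(x)\|^2\le F(x)-2\epsilon .$$

For $x\in X$ and any $z$, we obtain (R1) from

$$Q_x(z)\le F(x)-2\epsilon+2\sigma\|u_0\|\|\xi\|-\tfrac12(\nu-\omega)\|\xi\|^2\le F(x)-\epsilon-\tfrac12\nu_0\|\xi\|^2\le F(z).$$

By (6), $\Psi(z)\ge\Psi(x)+g(x)^T\xi+\sigma\|e\|^2+K\|\xi\|^2$. Since $0\preceq P_x\preceq2\nu I$, we have $|\xi^TP_xe|\le\frac12\sigma\|e\|^2+K\|\xi\|^2$. This proves (R3), and Lemma 2.2 applies. □

Vectors $u(x_0)$ satisfying (8) exist exactly when $x_0$ is not stationary. They then form the interior of the convex set allowed by (a).

**Corollary 3.2.** *Let $u(x_0)\neq0$ and $\sigma>0$. Then $u$ agrees near $x_0$ with the step of some problem (1) with locally Lipschitz $f''$ if and only if it is convexly controlled near $x_0$. For $n=1$ this holds if and only if $u$ is of class $H^1$ near $x_0$, that is, absolutely continuous with $u'\in L^2$.*

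**Proof.** For the first statement, use Theorem 3.1, applying (b) to the trivial representation of $F(x)=-2\sigma u(x_0)^Tx$.

Let $n=1$. By (7), the sums $\sum_i|u(t_{i+1})-u(t_i)|^2/(t_{i+1}-t_i)$ over increasing finite sequences in $U$ are bounded. This is F. Riesz's criterion for $u\in H^1(U)$.

Conversely, let $u\in H^1(U)$. Let $w(t)$ be the supremum of the mean values of $|u'|$ over the subintervals of $U$ that contain $t$. By the Hardy–Littlewood maximal theorem, $w\in L^2$. Choose $\varphi\in C^1$ with $\varphi'$ absolutely continuous and $\varphi''=2w^2$. For $t$ between $x$ and $z$ we have $w(t)\ge|u(z)-u(x)|/|z-x|$. Therefore

$$\varphi(z)-\varphi(x)-\varphi'(x)(z-x)=\int_x^z2(z-t)w(t)^2\,dt\ge|u(z)-u(x)|^2 .\qquad\square$$

The roughness can occur even for a linear objective and arbitrarily small curvature.

**Corollary 3.3.** *Let $\sigma,L>0$. The function $F(x)=-x$ on $\mathbb R$ has a representation of curvature at most $L$ for which the local minimizers of $\psi$ are dense in an interval.*

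**Proof.** Put $\nu:=L/2$ and $u_0:=1/(\sigma+\nu)$. Choose $u\in H^1(-1,1)$ with $u(0)=u_0$ such that $u'$ is essentially unbounded, above and below, on every subinterval. Such derivatives are residual in $L^2$ by Baire's theorem.

Repeat the construction of Theorem 3.1(b) for the trivial representation at $x_0=0$, with this $\nu$, with $K=2\nu^2/\sigma$ and with $\Psi_0:=-(\frac12\sigma+\frac34\nu)u_0^2$. We may take $\varphi\in C^1$, so (9) gives $E_x\to0$ as $x\to0$. Hence $0\le P_x\le2\nu=L$ near $0$, and (R3) follows as before. Moreover,

$$M_0(u_0)+\tfrac12\sigma u_0^2=-(\tfrac12\sigma+\nu)u_0^2<\Psi_0,\qquad F(z)-Q_0(z)=\tfrac14\nu u_0^2+\tfrac12\nu(z-u_0)^2 .$$

The coefficients of $Q_x$ converge to those of $Q_0$, so (R1) and (R2) hold near $0$.

On a small interval we thus have $\psi=\Psi+\frac12\sigma u^2$, with $\Psi$ Lipschitz and $u\ge u_0/2$. So $\psi$ is monotone on no subinterval. A continuous function without a local minimizer in an open interval is quasiconcave there, and hence monotone on a subinterval. □

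## 4. Prescribing the step globally

In this section $\nabla F$ is $\rho$-Lipschitz on $\mathbb R^n$, where $\rho>0$. For $b\in\mathbb R^n$ and $0\le\alpha<\beta$, let

$$D(b;\alpha,\beta):=\{-(I+A)^{-1}b:\ A=A^T,\ \alpha I\preceq A\preceq\beta I\}.$$

By (3), this is the closed ball with the segment from $-b/(1+\alpha)$ to $-b/(1+\beta)$ as a diameter. In particular,

$$v\in D(b;0,\beta)\iff (v+b)^T\big((1+\beta)v+b\big)\le0.\tag{10}$$

**Theorem 4.1.** *Let $0<\alpha<\beta<\lambda$. There is a constant $C_0$, depending only on $\alpha,\beta,\lambda$, with the following property. Let $X\subseteq\mathbb R^n$ be nonempty, and let $v:X\to\mathbb R^n$ be $\rho$-Lipschitz with $v(x)\in D(\nabla F(x);\alpha,\beta)$ for all $x\in X$. Then for every $\sigma\ge C_0\rho$, the trivial representation of $F$ has an extension by concave pieces, of curvature at most $\lambda\sigma$, such that*

$$\delta(x)=v(x)/\sigma\qquad\forall x\in X.$$

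**Proof.** Dividing $F$, $v$ and $\sigma$ by $\rho$, we may assume $\rho=1$. We may also assume that $X$ is closed. Below, constants and the meaning of "$\sigma$ large" depend only on $\alpha,\beta,\lambda$.

Put $\theta:=\nabla F^Tv+\frac12\|v\|^2$ on $X$. Since $\|\nabla F\|\le(1+\beta)\|v\|$,

$$|\theta(y)-\theta(x)|\le C\big(\|v(x)\|\|y-x\|+\|y-x\|^2\big).$$

We regularize $\theta$ by a sup-convolution (cf. [7]):

$$\tilde\theta(x):=\max_{y\in X}\{\theta(y)-\sqrt\sigma\|y-x\|^2\}.$$

For $\sqrt\sigma\ge2C$ the maximum is attained at some $y_x$. Comparison with $y=x$ gives $\sqrt\sigma\|y_x-x\|\le2C\|v(x)\|$. With $q(x):=2\sqrt\sigma(y_x-x)$, it follows that for $x,z\in X$

$$\|q\|\le4C\|v\|,\qquad 0\le\tilde\theta-\theta\le\frac{2C^2}{\sqrt\sigma}\|v\|^2,\qquad \tilde\theta(z)\ge\tilde\theta(x)+q(x)^T\xi-\sqrt\sigma\|\xi\|^2.\tag{11}$$

Define $u:=v/\sigma$, $\Psi:=F+\tilde\theta/\sigma$ and $g:=\nabla F+q/\sigma$. By assumption, $(I+A)v(x)=-\nabla F(x)$ for some $\alpha I\preceq A\preceq\beta I$. By (3) and (11), a symmetric correction of norm at most $4C/\sigma$ produces $A_x$ with

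$$(I+A_x)v(x)=-g(x),\qquad \tfrac12\alpha I\preceq A_x\preceq\lambda I$$

for large $\sigma$. No correction is needed if $v(x)=0$. Put $P_x:=\sigma A_x$, so that $g(x)=-(\sigma I+P_x)u(x)$.

Condition (R2) is the inequality $\theta\le\tilde\theta$. Condition (R3) holds for large $\sigma$, because (11) and $\|e\|\le\|\xi\|/\sigma$ give

$$\Psi(z)-\Psi(x)-g(x)^T\xi\ge-\big(\tfrac12+\sigma^{-1/2}\big)\|\xi\|^2,$$

$$-\tfrac12\xi^TP_x\xi-\xi^TP_xe+\tfrac12\sigma\|e\|^2\le\big(-\tfrac14\alpha\sigma+\lambda+\tfrac1{2\sigma}\big)\|\xi\|^2 .$$

For (R1), write $z=x+\eta/\sigma$ and omit the argument $x$. The Lipschitz bound on $\nabla F$ gives

$$\sigma\big(F(z)-Q_x(z)\big)\ge(\nabla F+v)^T(\eta-v)+\tfrac12\eta^TA_x\eta-(\tilde\theta-\theta)-\frac{\|\eta\|^2}{2\sigma}.$$

Substitute $\nabla F+v=-A_xv-q/\sigma$. By (11), the right-hand side is at least

$$\tfrac12v^TA_xv+\tfrac12(\eta-v)^TA_x(\eta-v)-\frac{C'}{\sqrt\sigma}\big(\|v\|^2+\|\eta-v\|^2\big).$$

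This is nonnegative for large $\sigma$. Lemma 2.2 now applies, and the curvature of the extension is at most $\max\{1,\lambda\sigma\}=\lambda\sigma$. □

For example, take $F(x)=\frac12\|x\|^2$ on $X=\mathbb R^2$, $\lambda=1$, and $v(x)=-\frac34x+\frac15Jx$, where $J$ is the rotation by a right angle. For large $\sigma$ we obtain a representation of curvature at most $\sigma$ whose prox-linear iterates spiral around the minimizer forever, from every nonzero starting point.

The bounds on the metric cannot be enlarged for quadratic pieces. For arbitrary representations at most a factor of two can be gained as $\sigma/\rho\to\infty$.

**Theorem 4.2.** (a) *For every representation of $F$ of curvature at most $L$,*

$$\sigma\delta(x)\in D\big(\nabla F(x);0,2(L+\rho)/\sigma\big)\qquad\forall x .$$

(b) *Let $\lambda>0$ and let $v:\mathbb R^n\to\mathbb R^n$ be continuous. The following are equivalent:*

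(i) *$v(x)\in D(\nabla F(x);0,\lambda)$ for all $x$.*

(ii) *There are $\sigma_j\to\infty$ and extensions of the trivial representation, of curvature at most $\lambda\sigma_j$, whose steps $\delta_j$ for the parameter $\sigma_j$ satisfy $\sigma_j\delta_j\to v$ locally uniformly.*

**Proof.** (a) Put $b:=\nabla F(x)$ and $v:=\sigma\delta(x)$, and let $\ell$ belong to $x$. The function $\chi:=F-\ell$ is nonnegative and has an $(L+\rho)$-Lipschitz gradient, with $\nabla\chi(x)=b+v$. Hence $\|b+v\|^2\le2(L+\rho)\chi(x)$.

A Lagrangian that equals $F$ at $x$ has gradient $b$ there, so $M_x(d)\ge F(x)+b^Td$. Together with (4) this gives $\chi(x)\le-(b+v)^Tv/\sigma$. Now use (10).

(b) Assume (i). On the ball of radius $j$ around $0$, approximate $v$ uniformly by a Lipschitz field. Project its value at $x$ onto $D(\nabla F(x);\alpha,\beta)$, with $\alpha$ close to $0$ and $\beta$ close to $\lambda$. The centre and radius of this ball are Lipschitz in $x$, so the projected field is Lipschitz, and it can be made to lie within $1/j$ of $v$. Theorem 4.1, with $\rho$ enlarged if necessary, realizes it for some $\sigma_j\ge j$.

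Assume (ii). Fix $x_0$, and put $b:=\nabla F(x_0)$ and $v_0:=v(x_0)$. Since $F+\nabla F^T\delta_j\le\hat\psi_j\le F$, we have $\hat\psi_j\to F$ locally uniformly. Let $x_j$ maximize the continuous function $\hat\psi_j-F-\|\cdot-x_0\|^2$ on the closed unit ball around $x_0$. Then $x_j\to x_0$. For fixed $\eta$ and $z_j:=x_j+\eta/\sigma_j$, maximality gives

$$\limsup_{j\to\infty}\ \sigma_j\big(\hat\psi_j(z_j)-\hat\psi_j(x_j)\big)\le b^T\eta .$$

A Lagrangian belonging to $x_j$ is the sum of $t_jF$, with $t_j\in[0,1]$, and a quadratic with Hessian $-\sigma_jA_j$, where $\|A_j\|\le\lambda+\rho/\sigma_j$. Along a subsequence, $A_j\to A$. Multiply the inequality of Lemma 2.1 for $x_j,z_j$ by $\sigma_j$ and pass to the limit:

$$b^T\eta\ge-v_0^T\eta-\tfrac12\eta^TA\eta-\eta^TAv_0\qquad\forall\eta .$$

This forces $b+(I+A)v_0=0$ and $A\succeq0$. Since $\|A\|\le\lambda$, we have $v_0\in D(b;0,\lambda)$. □

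## 5. Rate of convergence on convex objectives

Now let $F$ be convex, not necessarily smooth, with a minimizer $x^*$, and let $x_{k+1}=x_k+\delta(x_k)$. When the Lagrangians are convex, the model underestimates $F$. This is the case in which [5] gives dimension-free bounds on function values in terms of $\|x_0-x^*\|$. If only $F$ is convex, the argument of [12] still gives an error $O(1/N)$, but in terms of the radius of the initial sublevel set. We show that the initial distance cannot replace that radius. Put

$$\gamma(L,L'):=\frac{\sqrt{\sigma^2+2\sigma L-LL'}}{\sigma+L}.$$

**Theorem 5.1.** *Let $F$ be convex with a minimizer $x^*$, and let its representation have curvature in $[-L,L']$, where $L>0$ and $0\le L'\le\sigma$. Then*

$$F(x_N)-F(x^*)\le C\sigma\|x_0-x^*\|^2N^{-\gamma(L,L')}\qquad\forall N\ge1,$$

*where $C$ depends only on $L/\sigma$ and $L'/\sigma$.*

**Proof.** Assume $x^*=0$ and $F(0)=0$. Let $d:=\delta(x)$ and $y:=x+d$. The upper curvature bound gives $F(y)\le M_x(d)+\frac12L'\|d\|^2$. The lower bound, applied to a Lagrangian belonging to $x$, gives

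$$F(z)\ge M_x(d)-\sigma d^T(z-y)-\tfrac12L\|z-x\|^2 .$$

Hence, for all $z$,

$$F(y)\le F(z)+\sigma d^T(z-y)+\tfrac12L\|z-x\|^2+\tfrac12L'\|d\|^2.\tag{12}$$

Taking $z=0$ and using $2d^Ty=\|y\|^2-\|x\|^2+\|d\|^2$, we find

$$F(y)+\tfrac12\sigma\|y\|^2\le\tfrac12(\sigma+L)\|x\|^2.\tag{13}$$

Put $\gamma:=\gamma(L,L')$, $B:=(\sigma+L)\gamma$ and $s:=(\sigma+L-B)/L$. Then $0<s<1$ and

$$\sigma+L(1-s)=B,\qquad \sigma s=\tfrac12L(1-s)^2+\tfrac12L'.$$

For $0\le t\le1-s$, insert $z=(1-s-t)y+sx$ in (12). Here $z-y=-ty-sd$ and $z-x=(1-s)d-ty$, so the terms in $\|d\|^2$ cancel. Convexity of $F$ leaves

$$(s+t)F(y)\le sF(x)-tB\,d^Ty+\tfrac12Lt^2\|y\|^2 .$$

Since $2d^Ty\ge\|y\|^2-\|x\|^2$, this implies

$$(s+t)F(y)+\tfrac12t(B-Lt)\|y\|^2\le sF(x)+\tfrac12tB\|x\|^2.\tag{14}$$

Let $t_k:=\gamma s/k$ and $V_k:=sF(x_k)+\frac12t_kB\|x_k\|^2$. Choose $k_0\ge1$ with $t_{k_0}\le1-s$. Note that $Lt_k/B=(1-\gamma)/k$. For $k\ge k_0$, inequality (14) therefore gives

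$$\Big(1+\frac\gamma k-\frac{1-\gamma}{k^2}\Big)V_{k+1}\le V_k .$$

These factors are positive, and their product over $k_0\le k<N$ is at least a constant times $N^\gamma$. The first $k_0$ steps are controlled by (13). □

**Theorem 5.2.** *Let $0<L\le\sigma$ and $\gamma(L,0)<\gamma<1$. There is $c>0$, depending only on $\gamma$ and $L/\sigma$, with the following property. For every $N\ge1$ there is a convex polyhedral function $F$ on a space of dimension at most $2N+2$, represented as the maximum of $N+1$ linear functions and $N$ quadratics with Hessian $-LI$, with a minimizer $x^*$ and a point $x_0\neq x^*$ such that*

$$F(x_N)-F(x^*)\ge c\,\sigma\|x_0-x^*\|^2N^{-\gamma}.$$

**Proof.** We construct a self-similar descent curve in $L^2(0,\infty)$ and force the method to follow it.

*The curve.* Put $\beta:=(1-\gamma)/2$ and $\mu:=\beta/(1-\beta)$, and let

$$y(r):=\Gamma(\mu)^{-1/2}r^{(\mu-1)/2}e^{-r/2},\qquad y^\perp(r):=\mu^{-1/2}(r-\mu)\,y(r).$$

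These functions are orthonormal, since $y^2$ is a gamma density with mean and variance $\mu$. The dilations $(U_\tau w)(r):=\tau^{(1+\gamma)/2}w(\tau^{1+\gamma}r)$ are unitary and strongly continuous, and $U_{\tau\tau'}=U_\tau U_{\tau'}$. For $\tau>0$ and a constant $\kappa>0$ to be chosen, define

$$z(\tau):=\tau^\beta U_\tau y,\qquad g(\tau):=\kappa\,\tau^{\beta-1}U_\tau(\sqrt\mu\,y+y^\perp).$$

Let $|w|_*^2:=\int_0^\infty r\,w(r)^2\,dr$. Then $|z(\tau)|_*=\sqrt\mu\,\tau^{-\gamma}$, and $g(\tau)$ is the function $r\mapsto\kappa\,r\,z(\tau)(r)/|z(\tau)|_*$. By the Cauchy–Schwarz inequality for $|\cdot|_*$,

$$\langle g(\tau'),z(\tau)\rangle\le\langle g(\tau),z(\tau)\rangle=\kappa\sqrt\mu\,\tau^{-\gamma}\qquad\forall\tau,\tau'>0.\tag{15}$$

Differentiation gives $\dot z(\tau)=\tau^{\beta-1}U_\tau d$, where $d:=\beta y-(1-\beta)\sqrt\mu\,y^\perp$. One computes

$$\|d\|^2=\beta,\qquad \langle g(1),d\rangle=-\gamma\|g(1)\|\|d\| .$$

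Choose $\kappa$ so that $\|g(1)\|=(\sigma+L)\gamma\|d\|$, and put $a:=(g(1)+(\sigma+L)d)/L$. Our assumptions give $1-\gamma^2<L^2/(\sigma+L)^2$ and $L/(\sigma+L)\le\frac12$. Therefore

$$\|a\|^2=\frac{(\sigma+L)^2}{L^2}(1-\gamma^2)\|d\|^2<\|d\|^2,\qquad 0<\langle a,d\rangle=\frac{\sigma+L}{L}(1-\gamma^2)\|d\|^2<\tfrac12\|d\|^2.\tag{16}$$

*Discretization.* For integers $k\ge1$, let

$$z_k:=z(k),\quad d_k:=z_{k+1}-z_k,\quad g_k:=g(k+1),\quad a_k:=\frac{g_k+(\sigma+L)d_k}{L},\quad c_k:=z_{k+1}-a_k .$$

We claim that there is $k_0$ such that

$$\|a_j\|\le\|d_j\|,\qquad \|a_j\|\le\|z_{j+1}-c_k\|\qquad\forall j,k\ge k_0.\tag{17}$$

By self-similarity, for every fixed integer $i$, as $j\to\infty$,

$$j^{1-\beta}U_j^{-1}d_{j+i}\to d,\qquad j^{1-\beta}U_j^{-1}a_{j+i}\to a,\qquad j^{1-\beta}U_j^{-1}(z_{j+1}-c_{j+i})\to a-id .$$

By (16), $\|a\|<\|d\|$, and $\|a\|<\|a-id\|$ for all integers $i\ne0$. Fix an integer $K\ge4/\beta$. For large $k_0>K$ we obtain the first inequality in (17), and the second whenever $|j-k|\le K$.

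Let $|j-k|>K$ and $l:=\min\{j,k\}$. Since $\|\dot z(\tau)\|\le\tau^{\beta-1}$, the first inequality gives $\|a_j\|,\|a_k\|\le l^{\beta-1}$. Since $\|z(\tau)\|=\tau^\beta$,

$$\|z_{j+1}-z_{k+1}\|\ge(l+1+K)^\beta-(l+1)^\beta\ge\beta K(2l)^{\beta-1}\ge2\,l^{\beta-1}.$$

Hence $\|z_{j+1}-c_k\|\ge l^{\beta-1}\ge\|a_j\|$, which proves the claim.

*The problem.* Work in the Euclidean space spanned by $z_k,g_k$ for $k_0\le k\le k_0+N$. Let $j,k$ now range over $k_0,\dots,k_0+N-1$, and put

$$F(x):=\max\{0,\ \max_k\langle g_k,x\rangle\},\qquad Q_k(x):=\langle g_k,x\rangle-\tfrac12L\|x-c_k\|^2\le F(x).$$

Represent $F$ as the maximum of its linear pieces and the $Q_k$. By (15), $F(z_{j+1})=\langle g_j,z_{j+1}\rangle$.

Linearize all pieces at $z_j$ and evaluate at the step $d_j$. The largest value from the linear pieces is $F(z_{j+1})$. The piece $Q_k$ gives

$$Q_k(z_{j+1})+\tfrac12L\|d_j\|^2\le F(z_{j+1})+\tfrac12L\big(\|d_j\|^2-\|z_{j+1}-c_k\|^2\big),$$

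with equality for $k=j$. By (17), the piece $Q_j$ therefore attains $M_{z_j}(d_j)$. Also $\nabla Q_j(z_j)=g_j-L(a_j-d_j)=-\sigma d_j$. So (4) holds and $\delta(z_j)=d_j$.

Starting from $x_0:=z_{k_0}$, we thus get $x_N=z_{k_0+N}$. With $x^*=0$,

$$\|x_0-x^*\|=k_0^\beta,\qquad F(x_N)-F(x^*)=\kappa\sqrt\mu\,(k_0+N)^{-\gamma}.$$

Since $k_0$ and $\kappa/\sigma$ depend only on $\gamma$ and $L/\sigma$, the theorem follows. □

The representations in Theorem 5.2 have curvature in $[-L,0]$. The two theorems therefore combine as follows.

**Corollary 5.3.** *Let $0<L\le\sigma$. Over all dimensions, all convex $F$ with a minimizer $x^*$, all $x_0\ne x^*$ and all representations with curvature in $[-L,0]$,*

$$\sup\ \frac{F(x_N)-F(x^*)}{\sigma\|x_0-x^*\|^2}=N^{-\sqrt{1-L^2/(\sigma+L)^2}+o(1)}\qquad(N\to\infty).$$

## 6. Discussion

The exponent in Corollary 5.3 has a geometric meaning. It is the cosine of the largest angle between $-b$ and a vector of $D(b;0,2L/\sigma)$, the ball of Theorem 4.2(a) with $\rho=0$. Along a single trajectory, finitely many redundant pieces can hold the steps at nearly this angle from steepest descent. For a continuous limit field, quadratic pieces allow only the smaller ball $D(b;0,L/\sigma)$ of Theorem 4.2(b).

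For the algorithm of [1], Corollary 3.3 shows that no bound on curvature relative to $\sigma$ makes the local minimizers of $\psi$ stationary for $F$. This does not affect the convergence theorem there, because that algorithm takes the full step $\delta$ whenever the trust region is too small to contain it.

Several cases remain open. Theorem 3.1(b) excludes stationary points and equality in (8). The constructions of Sections 3 and 4 use infinitely many pieces unless the step is prescribed on a finite set. The examples of Theorem 5.2 need a dimension that grows with $N$. Finally, for the two-sided class of curvature at most $L$, we have shown that the rate $O(1/N)$ fails, but we have not found the exact exponent. For $L=\sigma$, Theorems 5.1 and 5.2 place it between $1/\sqrt2$ and $\sqrt3/2$.
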